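\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{claim}{Claim}

\title{Strategy-proofness and Pareto Optimality\\ for Roommates and Rooms with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a roommate market, $2n$ agents share $n$ double rooms, and each agent adds its value for its roommate to its value for its room. Leng and Roy (2025) proved that serial dictatorship is strategy-proof and $4$-person stable (4PS), and that it is Pareto optimal (PO) if no agent has any tie. We give a polynomial-time mechanism that is strategy-proof and satisfies a strengthening of 4PS on all instances, and that is PO on much larger classes. It is PO whenever roommate values are strict, whatever the room values are. For instances without cross ties, that is, where a better room never exactly offsets a worse roommate, we obtain a dichotomy. Let roommate ties have length at most $\alpha$ and room ties length at most $\beta$. Our mechanism is PO if $\alpha=1$, $\beta=1$, or $\alpha=\beta=2$. In every other case, finding any PO assignment is NP-hard. For unrestricted valuations, a Monte Carlo algorithm computes a strategy-proof, PO and 4PS rule in time $2^k n^{O(1)}$, where $k$ is at most the number of agents who have a cross tie or ties of both kinds.
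\end{abstract}

\section{Introduction}
A student who applies for a double room cares about the room and about the person in the other bed. Chan et al.~\cite{chan} modelled this with $2n$ agents, $n$ rooms and additive utilities. They called an assignment $4$-person stable (4PS) if no swap of two agents benefits all four occupants of the two rooms concerned.

Leng and Roy~\cite{LR} asked for stability together with Pareto optimality (PO) and strategy-proofness (SP). Their main positive result \cite[Theorem~5]{LR} concerns serial dictatorship (SD), in which each unassigned agent in turn takes a favorite remaining roommate and room. They prove that SD is SP and 4PS, runs in time $O(n^2)$, and is PO when utilities are strict.

Strictness is a severe assumption here. It fails as soon as one agent regards two rooms as identical, or cannot tell two strangers apart. A single arbitrarily broken tie can destroy PO, as Leng and Roy point out. We study how far the assumption can be relaxed while keeping all three properties and a polynomial running time.

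\subsection{Our Contribution}
An agent can have a \emph{roommate tie}, a \emph{room tie}, or a \emph{cross tie}, in which a better room exactly offsets a worse roommate. We design a deterministic polynomial-time mechanism, Serial Dictatorship with Ties (SDT). On every instance it is SP and \emph{relocation stable} (RS): there is no Pareto improvement in which everyone who changes room strictly gains. RS implies 4PS. It also excludes the weak 4PS blocking pairs that Leng and Roy propose for future study, which SD does not exclude. SDT is PO in each of the following cases (Theorem~\ref{thm:main}):
\begin{enumerate}[label=(\alph*),nosep]
\item no agent has a roommate tie, while room ties and cross ties are arbitrary;
\item each agent has only roommate ties, or has only room ties, or values all rooms equally, where different agents may be of different kinds;
\item there are no cross ties, and all roommate ties and room ties have length at most two.
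\end{enumerate}
On strict instances SDT returns the SD assignment in time $O(n^2)$, so it retains every guarantee of \cite[Theorem~5]{LR}.

For instances without cross ties, these cases cover every tractable pair of bounds on the tie lengths, unless $\mathrm P=\mathrm{NP}$. Once ties of length two are allowed in one component and of length three in the other, finding a PO assignment is NP-hard, even without incentive constraints (Theorem~\ref{thm:dich}).

For unrestricted valuations, let $k$ be the number of agents who violate the condition in (b). The lexicographic version of SD (LSD) is always SP, PO and RS. We compute it, with error probability at most $2^{-n}$, in time $2^kn^{O(1)}$. Under the randomized Exponential Time Hypothesis, no PO rule can be computed in time $2^{o(k)}n^{O(1)}$ (Theorem~\ref{thm:fpt}). Table~\ref{tab:sum} compares the mechanisms.

\begin{table}[t]
\centering\small
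\begin{tabular}{|l|c c c c|}
\hline
 & \textbf{SP} & \textbf{Stability} & \textbf{PO} & \textbf{Time}\\
\hline
SD \cite{LR} & always & 4PS & strict utilities & $O(n^2)$\\
\hline
SDT (Th.~\ref{thm:main}) & always & RS & (a), (b) or (c) & polynomial; $O(n^3)$ in (a), (b); $O(n^2)$ if strict\\
\hline
LSD (Th.~\ref{thm:fpt}) & always & RS & always & $2^kn^{O(1)}$, Monte Carlo\\
\hline
\end{tabular}
\caption{The known guarantee and the new ones.}
\label{tab:sum}
\end{table}

\subsection{Further Related Works}
Apart from \cite{LR}, the closest work is by Aziz, Brandt and Harrenstein~\cite{ABH}. In their room-roommate games, agents rank roommate--room pairs arbitrarily. They show that a PO outcome is easy to find under strict preferences and NP-hard to find with ties. They also solve the problem with ties when there are no rooms. Thus hardness for unrestricted ties is not new. We add the tractable classes above, a single SP mechanism for all of them, and hardness at the exact threshold for additive utilities. Our reduction uses their observation that if some outcome gives everyone a first choice, then every PO outcome does. Cseh, Fleiner and Harj\'an~\cite{CFH} apply the same observation to larger rooms that differ only in capacity.

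In the additive model, Chan et al.~\cite{chan} show that maximizing social welfare is NP-hard. Hosseini, Narang and Roy~\cite{HNR} study SP approximations of welfare, and give an exact SP mechanism, with running time exponential in $n$, for binary Leontief utilities.

Letting each dictator secure a utility level instead of a particular outcome is an idea of Svensson~\cite{Sve}. Krysta et al.~\cite{KMRZ} implement it for house allocation with augmenting paths. LSD is this rule in our model, and its incentive and efficiency properties are standard. The difficulty lies in deciding which levels are jointly attainable. Our $2^k$ algorithm for this task adapts the determinant sieve of Bj\"orklund~\cite{Bjo}.

\section{Model}
Let $N=\{1,\dots,2n\}$ be the agents and $R$ a set of $n\ge2$ rooms. Agent $i$ has valuations $h_i\colon N\setminus\{i\}\to\mathbb R_{\ge0}$ and $v_i\colon R\to\mathbb R_{\ge0}$. Its set of \emph{options} is $\Omega_i=(N\setminus\{i\})\times R$, and option $(j,r)$ has utility $h_i(j)+v_i(r)$. An \emph{assignment} $\mu$ consists of $n$ disjoint triples $(i,j,r)$, each with two agents and a room. We write $\mu(i)=(\mu_N(i),\mu_R(i))$ for the option that $i$ receives and $U_\mu(i)$ for its utility. Adding or comparing two values counts as one step.

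\medskip\noindent\textbf{Preference Structures.}
A \emph{roommate tie} of $i$ is a set of at least two agents on which $h_i$ is constant, and its \emph{length} is its size. \emph{Room ties} are defined in the same way from $v_i$. A \emph{cross tie} is an equality $h_i(j)+v_i(r)=h_i(j')+v_i(r')$ with $h_i(j)\ne h_i(j')$.

In an \emph{$(\alpha,\beta)$-instance} there are no cross ties, each $h_i$ takes each value at most $\alpha$ times, and each $v_i$ takes each value at most $\beta$ times. The instances with strict utilities are exactly the $(1,1)$-instances. Agent $i$ is \emph{simple} if $v_i$ is constant, or if $i$ has no cross tie and at least one of $h_i,v_i$ is injective.

\medskip\noindent\textbf{Pareto Optimality.}
Assignment $\mu'$ \emph{dominates} $\mu$ if $U_{\mu'}(i)\ge U_\mu(i)$ for all $i$, with at least one strict inequality. An undominated assignment is PO.

\medskip\noindent\textbf{Stability.}
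Two agents in different rooms form a \emph{4PS blocking pair} if exchanging their places strictly benefits them and both their roommates. They form a \emph{weak 4PS blocking pair} if it strictly benefits them and harms neither roommate. An assignment is 4PS if it has no 4PS blocking pair. We call $\mu$ \emph{relocation stable} (RS) if it is not dominated by any $\mu'$ in which every agent $i$ with $\mu'_R(i)\ne\mu_R(i)$ is strictly better off.

\medskip\noindent\textbf{Strategy-proofness.}
A mechanism is SP if no agent can raise its true utility by reporting other valuations, whatever the others report. It is \emph{weakly group SP} if no coalition can misreport so that all its members strictly gain. Misreports are arbitrary throughout the paper.

\subsection{Structural Properties}
In a swap, only the two swapping agents change room. This gives the first observation.

\begin{observation}\label{obs:chain}
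Every PO assignment is RS. An RS assignment has no weak 4PS blocking pair, and hence is 4PS.
\end{observation}

\begin{example}
Take agents $a,b,c,d$ with $h_a(b)=h_a(c)=h_b(d)=h_d(b)=h_c(a)=1$ and all other values zero. If $a$ is the first dictator and breaks its tie in favor of $b$, then SD pairs $c$ with $d$. Swapping $b$ and $c$ benefits $b,c,d$ and does not harm $a$. So the outcome of SD has a weak 4PS blocking pair, and is neither RS nor PO.
\end{example}

A nonempty set of options is \emph{simple} if it has the form $\{j\}\times T$, $S\times\{r\}$, or $S\times R$. It is \emph{small} if it has the form $S\times T$ with $|S|,|T|\le2$. An \emph{indifference class} of $i$ is the set of all its options of one given utility. Without cross ties, such a class is the product of a level set of $h_i$ and a level set of $v_i$. This gives the second observation.

\begin{observation}\label{obs:class}
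The indifference classes of a simple agent are simple. In a $(2,2)$-instance all indifference classes are small.
\end{observation}

A \emph{system} is a tuple $A=(A_i)_{i\in N}$ with $\emptyset\ne A_i\subseteq\Omega_i$. A triple $(i,j,r)$ is \emph{allowed} if $(j,r)\in A_i$ and $(i,r)\in A_j$. Let $F(A)$ be the set of assignments made of allowed triples, and call $A$ \emph{feasible} if $F(A)\ne\emptyset$. Agent $i$ is \emph{free} if $A_i=\Omega_i$. A system is \emph{simple} if all its sets are simple, and \emph{small} if the sets of all non-free agents are small. Note that $\Omega_i$ is simple, and that a singleton is both simple and small.

\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:feas} decides feasibility of simple and of small systems, and Section~\ref{sec:sdt} builds SDT from these algorithms. Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:gen} treats unrestricted valuations.

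\section{Algorithms for Feasible Assignments}\label{sec:feas}

\subsection{Simple Systems}\label{sec:simple}
We describe the following preprocessing for an arbitrary system, since it is used again in Section~\ref{sec:gen}. Suppose $A_i$ is simple. We say that $i$ is \emph{committed} to $j$ if $A_i=\{j\}\times T$. Otherwise, $i$ is \emph{anchored} at $r$ if $A_i=S\times\{r\}$, and \emph{flexible} if $A_i=S\times R$.

A pair of agents is \emph{forced} if one is committed to the other, or if both are anchored at the same room. A forced pair shares a room in every member of $F(A)$. If two distinct forced pairs intersect, we report infeasibility. Otherwise, let $P$ be the set of forced pairs, $W$ the set of agents outside them, and $K\subseteq W$ the set of agents in $W$ whose sets are not simple.

The anchored agents of $W$ have distinct anchors. Let $R'$ be the set of all other rooms. In a member of $F(A)$, a pair occupies a room of $R'$ exactly when it contains no anchored agent of $W$. We define two graphs.
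\begin{itemize}[nosep]
\item $G_N$ has vertex set $W\setminus K$. It joins $i$ and $j$ if some triple $(i,j,r)$ is allowed.
\item $G_R$ is bipartite with sides $P$ and $R'$. It joins $\{i,j\}$ and $r$ if $(i,j,r)$ is allowed.
\end{itemize}
No edge of $G_N$ has two anchored ends. An edge with one anchored end is allowed exactly in the anchor, and an edge with two flexible ends is allowed in every room.

\begin{lemma}\label{lem:simple}
For a simple system $A$, we can decide feasibility, and find a member of $F(A)$ if there is one, in polynomial time. Given a member of $F(A)$ and a free agent $i$, time $O(n^2)$ suffices to compute $O=\{\mu(i):\mu\in F(A)\}$ and a member of $F(A)$ that gives $i$ any one prescribed option of $O$.
\end{lemma}

\begin{proof}
Here $K=\emptyset$. A member of $F(A)$ yields a perfect matching of $G_N$ and a matching of $G_R$ that covers $P$. Conversely, take any two such matchings. Send the forced pairs to their matched rooms, and the pairs of $G_N$ with an anchored agent to their anchors. There are $n$ pairs and $n$ rooms, so the flexible pairs can fill the remaining rooms in any order. Feasibility thus reduces to two independent matching problems.

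For the second statement, we store each $A_j$ by its two factors, so that both graphs can be built in time $O(n^2)$. If $i$ lies in a forced pair $p=\{i,j\}$, then $(j,r)\in O$ exactly when $pr$ is an edge of $G_R$ and some matching of $G_R-p$ covers $P\setminus\{p\}$ and misses $r$. Otherwise $i$ is a flexible agent of $W$. Its possible roommates are its neighbors $j$ for which $G_N-i-j$ has a perfect matching. If $j$ is anchored, the room is its anchor. If $j$ is flexible, the possible rooms are those rooms of $R'$ missed by some matching that covers $P$.

The given assignment supplies one matching in each graph. The rooms that can be missed are those reached by an alternating search from the unmatched rooms. The agents $j$ for which $G_N-i-j$ has a perfect matching are the outer vertices of one blossom search in $G_N-i$, started at the present roommate of $i$~\cite{Edm}. Each search takes time $O(n^2)$ and provides the alternating paths needed to update the matching~\cite{Gab}.
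\end{proof}

\subsection{Small Systems}
In a small system the choice of roommates and the choice of rooms are no longer independent, and the direct Boolean encoding has clauses of length three. We show that these clauses can be shortened if we look for a solution that uses as few rooms as possible for the non-free agents.

\begin{lemma}\label{lem:small}
For a small system $A$, we can decide feasibility, and find a member of $F(A)$ if there is one, in polynomial time.
\end{lemma}

\begin{proof}
Let $X$ be the set of non-free agents, and write $A_i=S_i\times T_i$ for $i\in X$. A \emph{packing} is a set of disjoint allowed triples that covers $X$ and in which every triple meets $X$. The agents outside a packing are free and can fill the unused rooms arbitrarily. So it suffices to find a packing or to show that none exists.

\smallskip\noindent\emph{Modes.}
For a pair $e=\{i,j\}$, let $L(e)$ be the set of rooms $r$ for which $(i,j,r)$ is allowed. Let $D$ be the graph on $N$ whose edges are the pairs $e$ that meet $X$ and have $L(e)\neq\emptyset$. Each $i\in X$ has degree at most two in $D$, and $L(e)\subseteq T_i$ for every edge $e$ at $i$.

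Let $Z$ be a component of $D[X]$. It is a cycle or a path, possibly with one vertex. A \emph{mode} of $Z$ is a matching of $D$ that covers $Z$ and all of whose edges meet $Z$. Modes have two properties.
\begin{enumerate}[label=(M\arabic*),nosep]
\item Distinct modes of $Z$ share no edge, and $Z$ has at most two modes.
\item At most two edges of a mode have a free end.
\end{enumerate}
For (M1), suppose that two modes use the same edge at $i\in Z$, and let $j\in Z$ be adjacent to $i$. Either both modes use $ij$, or both use the only other edge at $j$. By connectivity, the modes are equal. This propagation also finds all modes in polynomial time. For (M2), an agent of $Z$ with a free neighbor has degree at most one in $D[X]$, and $Z$ has at most two such agents.

\smallskip\noindent\emph{Placements.}
A \emph{placement} of a mode $M$ gives each $e\in M$ a different room, taken from $L(e)$. A packing is then a choice of a mode and a placement for each component, such that no two components use the same room or the same free agent.

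Form a multigraph on $\bigcup_{e\in M}L(e)$ in which each $e\in M$ joins the two rooms of $L(e)$, or is a loop if $|L(e)|=1$. We call its connected components the \emph{pieces} of $M$. Consider a piece with $p$ rooms and $q\ge p-1$ edges.
\begin{itemize}[nosep]
\item If $q>p$, then $M$ has no placement, and we discard $M$.
\item If $q=p$, the piece has exactly one cycle. Its edges can be placed by going around the cycle and then away from it. Every placement uses all $p$ rooms.
\item If $q=p-1$, the piece is a tree. For each of its rooms $a$ there is exactly one way to place its edges without using $a$: every edge takes its end farther from $a$.
\end{itemize}
Call two distinct rooms of the same tree piece a \emph{tree pair} of $M$. For a mode $M$ that was not discarded and a set $Y\subseteq R$, we obtain the following criterion.
\begin{quote}
$(*)$\quad $M$ has a placement inside $Y$ if and only if $Y$ contains every room of every non-tree piece and meets every tree pair.
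\end{quote}
A tree pair $\{a,b\}$ of $M$ is \emph{exceptional} if $Z$ has a second mode with a placement that uses neither $a$ nor $b$. This can be tested by $(*)$.

\begin{claim}
If a packing with the fewest triples uses mode $M$, then its placement of $M$ uses both rooms of every exceptional pair of $M$.
\end{claim}

To prove the claim, let $\{a,b\}$ be exceptional. Let $a=c_0,c_1,\dots,c_p=b$ be the path between these rooms in their tree. Let $e_1,\dots,e_p\in M$ be its edges, so that $L(e_s)=\{c_{s-1},c_s\}$. Every agent $i\in e_s\cap X$ has $T_i=\{c_{s-1},c_s\}$, because $|T_i|\le2$.

Take a placement $\pi'$ of the second mode $M'$ that avoids $a$ and $b$. It puts every agent of $e_s\cap X$ into $c_{s-1}$ or $c_s$. If both ends of $e_s$ lie in $X$, they get different rooms, since $e_s\notin M'$ by (M1). As $c_0$ and $c_p$ are unused, it follows that $p\ge2$ and that each of $e_1$ and $e_p$ has exactly one end in $X$. By (M2), every other $e_s$ has both ends in $X$. So $e_1,\dots,e_p$ contain exactly $2p-2$ agents of $X$, and $\pi'$ puts all of them into the $p-1$ rooms $c_1,\dots,c_{p-1}$. These agents and rooms therefore form $p-1$ allowed triples among themselves.

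Now suppose that the packing places $M$ without using $a$, or without using $b$. Then $e_1,\dots,e_p$ occupy $c_1,\dots,c_p$, or $c_0,\dots,c_{p-1}$, respectively. In either case we can replace these $p$ triples by the $p-1$ triples just found. The result is a packing with fewer triples, a contradiction. This proves the claim.

\smallskip\noindent\emph{The formula.}
If some component has no remaining mode, there is no packing. Otherwise, introduce a variable $z_M$ for each remaining mode, and a variable $y_{Z,r}$ for each component $Z$ and room $r$. Take the following clauses:
\begin{enumerate}[nosep]
\item for each $Z$, the disjunction of the variables $z_M$ of its modes;
\item $\neg z_M\vee\neg z_{M'}$ for modes of different components that share a free agent, and $\neg y_{Z,r}\vee\neg y_{Z',r}$ for all $Z\ne Z'$ and all $r$;
\item $\neg z_M\vee y_{Z,r}$ if $M$ is a mode of $Z$ and $r$ lies in a non-tree piece or an exceptional pair of $M$;
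\item $y_{Z,a}\vee y_{Z,b}$ if $\{a,b\}$ is a non-exceptional tree pair of a mode $M$ of $Z$.
\end{enumerate}
Every clause has at most two literals.

Given a satisfying truth assignment, choose for each $Z$ a mode $M$ with $z_M$ true. By clauses 3 and 4 and by $(*)$, it has a placement inside $\{r:y_{Z,r}\text{ is true}\}$. By clauses 2, these placements form a packing.

Conversely, take a packing with the fewest triples. Make $z_M$ true exactly for the modes it uses, and $y_{Z,r}$ true exactly when $Z$ uses $r$. Clauses 1 and 2 hold. Clauses 3 hold by $(*)$ and the claim. A clause of type 4 holds by $(*)$ if the packing uses $M$. If the packing uses the other mode of $Z$, the clause holds because the pair is not exceptional.

The lemma follows, since 2-SAT is solvable in linear time~\cite{APT}.
\end{proof}

\section{Serial Dictatorship with Ties (SDT)}\label{sec:sdt}
Each agent secures the best utility that it can still attain, and leaves its equally good options open for later agents. We give up some of this freedom only when neither algorithm of Section~\ref{sec:feas} applies, and then only by fixing rooms.

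\subsection{SDT Algorithm}
Start with $A_i=\Omega_i$ for all $i$. For $i=1,\dots,2n$, perform the following round.
\begin{enumerate}
\item \textbf{Menu.} Compute $O_i=\{\mu(i):\mu\in F(A)\}$. Let $t_i$ be the largest utility that $i$ has for an option of $O_i$. Let $C_i$ be its indifference class of utility $t_i$, and let $B_i=C_i\cap O_i$. Find $\nu\in F(A)$ with $\nu(i)\in B_i$.
\item \textbf{Choice.} If all options of $B_i$ have the same roommate, set $A_i\gets B_i$. Otherwise set $A_i\gets C_i$.
\item \textbf{Fixing Rooms.} If $A$ is now neither simple nor small, replace every non-simple set $A_j$ by the set of its options with room $\nu_R(j)$.
\end{enumerate}
After the last round, output a member of $F(A)$. All choices follow fixed deterministic procedures, and round $i$ uses only the reports of agents $1,\dots,i$.

The set $F(A)$ only shrinks. It stays nonempty, because $\nu$ survives Steps 2 and 3. Step 2 keeps exactly those assignments of $F(A)$ that give $i$ utility $t_i$, so the output gives every agent $i$ utility $t_i$. When Step 3 acts in round $i$, it changes only sets of agents $j\le i$, and it makes the system simple. Hence at the start of round $i$, agent $i$ is free and the system is simple or small.

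\paragraph{Strategy-proofness}
An agent has no influence on its own menu.

\begin{lemma}\label{lem:sp}
SDT is weakly group SP, and in particular SP.
\end{lemma}
\begin{proof}
Let $i$ be the first member of a deviating coalition. The earlier reports are unchanged, so $O_i$ is unchanged. Whatever the coalition reports, $i$ receives an option of $O_i$. Under truthful reporting it receives a best one. So $i$ does not gain.
\end{proof}

\paragraph{Relocation Stability}
Step 3 may cost Pareto optimality, but it never costs stability.

\begin{lemma}\label{lem:rs}
The output $\mu$ of SDT is RS. If Step 3 never acts, then $\mu$ is PO.
\end{lemma}
\begin{proof}
Suppose that $\mu'$ dominates $\mu$, and let $i$ be the first agent who strictly gains. Then $U_{\mu'}(i)>t_i$, so $\mu'$ left $F(A)$ before round $i$. Every $j<i$ has $U_{\mu'}(j)=t_j$, so $\mu'$ was not removed by Step 2. It was therefore removed by Step 3, which proves the second statement.

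That step fixed the room of some agent $j<i$ to be different from $\mu'_R(j)$. Since $\mu$ survived, the fixed room is $\mu_R(j)$. Thus $j$ changes room without strictly gaining. This holds for every $\mu'$ that dominates $\mu$, so $\mu$ is RS.
\end{proof}

\paragraph{Pareto Optimality}
It remains to identify instances on which Step 3 is not needed.

\begin{lemma}\label{lem:po}
If every $h_i$ is injective, or if every agent is simple, then the system is simple after every Step 2. In a $(2,2)$-instance it is small after every Step 2.
\end{lemma}
\begin{proof}
Step 2 sets $A_i$ to $C_i$ or to a subset of $C_i$ with a single roommate. So the statements for simple agents and for $(2,2)$-instances follow from Observation~\ref{obs:class}.

Suppose that every $h_i$ is injective. We show by induction that each $B_i$ has a single roommate. At the start of round $i$, all earlier agents are committed and all other agents are free. If some agent is committed to $i$, that agent is the only roommate in $O_i$. Otherwise $i$ belongs to the set $W$ of agents outside the forced pairs. These agents are free and are paired among themselves, so permuting their places preserves membership in $F(A)$. Hence $O_i=(W\setminus\{i\})\times T$ for some $T\subseteq R$. By additivity, the roommate in a best option of this product is the unique maximizer of $h_i$ on $W\setminus\{i\}$.
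\end{proof}

The three lemmas yield our main result.

\begin{theorem}\label{thm:main}
On all instances, SDT is weakly group strategy-proof and relocation stable (hence 4PS), and it runs in polynomial time. It is Pareto optimal in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item every $h_i$ is injective;
\item every agent is simple;
\item the instance is a $(2,2)$-instance.
\end{enumerate}
It can be implemented to run in time $O(n^3)$ in cases (a) and (b), and in time $O(n^2)$ when utilities are strict.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:sp}--\ref{lem:po} and Observation~\ref{obs:chain}, only the running time remains. We carry $\nu$ from each round to the next, starting with an arbitrary assignment. A round that starts with a simple system and skips Step 3 takes time $O(n^2)$ by Lemma~\ref{lem:simple}. This gives $O(n^3)$ in cases (a) and (b). A round that starts with a non-simple system starts with a small one. We then test each of the $O(n^2)$ options $o$ by replacing $A_i$ with $\{o\}$ and applying Lemma~\ref{lem:small}, which also supplies $\nu$. Step 3 takes polynomial time.

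To obtain $O(n^2)$, first run SD in the order $1,\dots,2n$. Return its result if every dictator had a unique best remaining roommate and a unique best remaining room, which is always so under strict utilities. This does not change the output. Indeed, by induction each $B_i$ is then a singleton, and $F(A)$ consists of the assignments that contain the triples formed so far by SD.
\end{proof}

\section{Longer Ties and Cross Ties}\label{sec:hard}
We show that, without cross ties, Theorem~\ref{thm:main} covers all tractable bounds on the tie lengths.

In \textsc{1-in-3-SAT} we are given $m$ clauses, each with three literals on distinct variables. We must make exactly one literal of each clause true. The problem is NP-complete~\cite{Sch}. A standard reduction of linear size replaces each 3-SAT clause $\ell_1\vee\ell_2\vee\ell_3$ by $(\neg\ell_1,p,q)$, $(\ell_2,q,q')$ and $(\neg\ell_3,q',p')$, with four fresh variables. The variable cycles below follow the classical reduction to 3-dimensional matching~\cite{GJ}.

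\begin{lemma}\label{lem:hard}
Finding a PO assignment is NP-hard for $(2,3)$-instances and for $(3,2)$-instances. Both reductions turn a \textsc{1-in-3-SAT} formula with $m$ clauses into an instance with $O(m)$ agents.
\end{lemma}

\begin{proof}
We duplicate every clause, so that each variable occurs at least twice. We first specify which agents and rooms each agent \emph{likes}. For each clause $C$, create rooms $t_C,f_{C,1},f_{C,2},f_{C,3}$.

For a variable $x$ with $d$ occurrences, create $2d$ agents on a cycle with edges $e_1,\dots,e_{2d}$. Suppose the $q$th occurrence of $x$ is the $s$th literal of $C$. Label $(e_{2q-1},e_{2q})$ with $(t_C,f_{C,s})$ if this literal is positive, and with $(f_{C,s},t_C)$ if it is negative. Each agent likes its two neighbors and the labels of its two edges. The cycle has at least four edges and its labels are distinct. So the only room liked by both ends of an edge is the label of that edge.

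For each clause $C$, add a gadget. We use the same type for all clauses.
\begin{itemize}
\item \emph{Type I.} Add two agents. They like each other and the rooms $f_{C,1},f_{C,2},f_{C,3}$.
\item \emph{Type II.} Add rooms $\rho_C,\rho'_C$ and agents $a_s,b_s$ for $s=1,2,3$. Agent $a_s$ likes $b_s$, the other two $a$-agents of the gadget, and the rooms $f_{C,s},\rho_C$. Agent $b_s$ likes $a_s$, the other two $b$-agents of the gadget, and the rooms $f_{C,s},\rho'_C$.
\end{itemize}
Per clause, there are $8$ agents and $4$ rooms with Type I, and $12$ agents and $6$ rooms with Type II.

Call an assignment \emph{perfect} if every agent likes its roommate and its room. In a perfect assignment, each cycle is matched along its odd edges or along its even edges. Set $x$ true in the first case and false in the second. The pair belonging to the $s$th literal of $C$ occupies $t_C$ if that literal is true, and $f_{C,s}$ otherwise. Room $t_C$ holds exactly one pair, and only cycle agents like it. So exactly one literal of $C$ is true.

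Conversely, given a solution of the formula, place the cycle agents in this way. Of the four rooms of $C$, only $f_{C,s}$ stays empty, where $s$ is the position of the true literal. With Type I, the two gadget agents take it. With Type II, $a_s$ and $b_s$ take it, the other $a$-agents take $\rho_C$, and the other $b$-agents take $\rho'_C$. This assignment is perfect.

It remains to choose values. Let $v_i$ equal $n-1$ on liked rooms and take distinct values in $\{0,\dots,n-2\}$ elsewhere. Let $h_i$ equal $2n^2$ on liked agents and take distinct values in $\{0,n,\dots,(2n-1)n\}$ elsewhere. Distinct values of $h_i$ differ by at least $n$, so there is no cross tie. Type I gives a $(2,3)$-instance and Type II gives a $(3,2)$-instance. A perfect assignment dominates every assignment that is not perfect. Hence any PO assignment is perfect exactly when the formula has a solution.
\end{proof}

\begin{theorem}\label{thm:dich}
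Let $\alpha,\beta\in\{1,2,\dots\}\cup\{\infty\}$. If $\alpha=1$, $\beta=1$, or $\alpha=\beta=2$, then SDT is a polynomial-time SP, PO and 4PS mechanism for $(\alpha,\beta)$-instances. In all other cases, finding a PO assignment of an $(\alpha,\beta)$-instance is NP-hard.
\end{theorem}
\begin{proof}
If $\alpha=1$ or $\beta=1$, all agents are simple. So Theorem~\ref{thm:main} gives the first statement. Every other class contains all $(2,3)$-instances or all $(3,2)$-instances, and Lemma~\ref{lem:hard} applies.
\end{proof}

\begin{remark}
With Type I gadgets, each agent is simple or has only ties of length two. So cases (b) and (c) of Theorem~\ref{thm:main} cannot be mixed agent by agent, unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\paragraph{Cross Ties}
Let LSD be SDT without Step 3. It maximizes $(U_\mu(1),\dots,U_\mu(2n))$ lexicographically. To make it single-valued, it outputs the maximizer for which $(\mu(1),\dots,\mu(2n))$ is lexicographically first under fixed orders of the options. By Lemma~\ref{lem:po}, such a maximizer is easy to find when roommate values are strict, even with cross ties. Strict room values behave differently.

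\begin{proposition}\label{prop:cross}
If cross ties are permitted, computing LSD is NP-hard even when every $v_i$ is injective.
\end{proposition}
\begin{proof}
Take an instance $\mathcal T\subseteq X\times Y\times Z$ of 3-dimensional matching~\cite{GJ}, with $|X|=|Y|=|Z|=q$, in which each element $w$ lies in $d(w)\ge1$ triples. Each $z\in Z$ is a room. For each $w\in X\cup Y$, create $d(w)-1$ \emph{hosts} of $w$. Each host has a new room of its own as its unique favorite, has distinct room values, and values all roommates equally.

For each $T=(x,y,z)\in\mathcal T$, create agents $a_T$ and $b_T$. Agent $a_T$ gives value $0$ to $b_T$ and to $z$. It gives value $-\ell$ to the $\ell$th host of $x$, and value $\ell$ to that host's room. All its other values are negative and distinct. Agent $b_T$ is defined in the same way, using $a_T$ and $y$. Adding a constant would make all values nonnegative. There are $4|\mathcal T|-2q$ agents and $2|\mathcal T|-q$ rooms.

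Put the hosts first in the order, so that LSD gives each host its own room. Subject to this, $a_T$ has utility at most $0$. Equality holds exactly when it joins a host of $x$ or shares $z$ with $b_T$. The same holds for $b_T$ with $y$ in place of $x$.

If all these agents get $0$, then the triples $T$ whose agents share a room cover every $z$ exactly once. They also cover every $w\in X\cup Y$ exactly once, because the hosts of $w$ absorb exactly $d(w)-1$ of its agents. Conversely, a perfect 3-dimensional matching gives such an assignment. So LSD gives all non-hosts utility $0$ exactly when a perfect matching exists.
\end{proof}

\section{General Valuations}\label{sec:gen}
We now drop every assumption on ties and show that the exponential cost can be confined to the agents who are not simple. The algebraic part of the next proof follows Bj\"orklund~\cite{Bjo}. The preprocessing of Section~\ref{sec:simple} lets us sieve over these agents alone.

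\begin{lemma}\label{lem:sieve}
Let $A$ be a system with at most $k$ non-simple sets. There is a test that runs in time $2^kn^{O(1)}$, always rejects if $A$ is infeasible, and accepts with probability at least $1/2$ if $A$ is feasible.
\end{lemma}

\begin{proof}
Compute $P,W,K,R',G_N,G_R$ as in Section~\ref{sec:simple}. Then $|K|\le k$. We build a multigraph $\Gamma$ on $P\cup R'\cup(W\setminus K)$, which has at most $3n$ vertices. Each edge or loop $e$ has a label $\lambda(e)\subseteq K$. The multigraph contains:
\begin{itemize}[nosep]
\item all edges of $G_N$ and $G_R$, and one loop at each room of $R'$, all with empty label;
\item an edge $wr$ labelled $\{g\}$ for each allowed triple $(g,w,r)$ with $g\in K$, $w\in W$ flexible and $r\in R'$;
\item a loop at $w$ labelled $\{g\}$ for each allowed triple $(g,w,r)$ with $g\in K$ and $w\in W$ anchored;
\item a loop at $r$ labelled $\{g,g'\}$ for each allowed triple $(g,g',r)$ with $g,g'\in K$ and $r\in R'$.
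\end{itemize}
A \emph{cover} is a set of edges and loops such that each vertex lies in exactly one of them. It is \emph{proper} if each agent of $K$ lies in exactly one of its labels.

We first show that $A$ is feasible if and only if a proper cover exists. Given $\mu\in F(A)$, take the edge or loop that represents each of its triples. Add the unlabelled loop at each room shared by two flexible agents of $W$. The result is a proper cover. Conversely, a proper cover partitions $N$ into $n$ pairs. It gives distinct allowed rooms to all pairs except those made of two flexible agents of $W$, where a pair with an anchored agent of $W$ takes the anchor. The flexible pairs can fill the remaining rooms.

Now work in characteristic two, with a variable $x_e$ for each edge or loop and one further variable $\tau$. Put $w_e=x_e\tau^{|\lambda(e)|}$. For $Y\subseteq K$, let $\Gamma_Y$ keep the edges and loops with $\lambda(e)\subseteq Y$. Define a symmetric matrix $M_Y$ indexed by the vertices. For $a\ne b$, entry $(a,b)$ is the sum of $w_e$ over the edges of $\Gamma_Y$ between $a$ and $b$. Entry $(a,a)$ is the sum of $w_e^2$ over the loops of $\Gamma_Y$ at $a$.

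In the expansion of $\det M_Y$, a permutation and its inverse contribute equal terms, so only the involutions survive. Each transposition contributes the square of an entry, and squaring is additive in characteristic two. Therefore
\[
\det M_Y=\sum_{Q\text{ cover of }\Gamma_Y}\ \prod_{e\in Q}x_e^2\,\tau^{2|\lambda(e)|}.
\]
Sum this identity over all $Y\subseteq K$. A cover whose labels miss $s$ agents of $K$ is counted $2^s$ times, so it survives exactly when $s=0$. A surviving cover is proper exactly when its degree in $\tau$ is $2|K|$. Hence the coefficient of $\tau^{2|K|}$ in $\sum_Y\det M_Y$ is
\[
f=\sum_{Q\text{ proper}}\ \prod_{e\in Q}x_e^2 .
\]
Distinct covers give distinct monomials. So $f\ne0$ if and only if $A$ is feasible.

The polynomial $f$ has degree at most $6n$, and each determinant has degree at most $12n$ in $\tau$. Take the smallest field of characteristic two with more than $12n$ elements, and choose the $x_e$ from it independently and uniformly. Interpolation in $\tau$ gives the value of $f$ from $2^{|K|}(12n+1)$ numerical determinants. We accept if this value is nonzero. By the Schwartz--Zippel lemma, a nonzero polynomial of degree $d$ vanishes at a random point over a field of size $q$ with probability at most $d/q$. Here this is less than $1/2$.
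\end{proof}

By the sparsification lemma~\cite{IPZ}, the randomized Exponential Time Hypothesis implies that no bounded-error algorithm solves 3-SAT with $m$ clauses in time $2^{o(m)}$.

\begin{theorem}\label{thm:fpt}
The rule LSD is weakly group SP, PO and RS on all instances. If $k$ agents are not simple, its outcome can be computed in time $2^kn^{O(1)}$ with error probability at most $2^{-n}$. Under the randomized Exponential Time Hypothesis, no bounded-error algorithm finds a PO assignment in time $2^{o(k)}n^{O(1)}$.
\end{theorem}

\begin{proof}
The proofs of Lemmas~\ref{lem:sp} and~\ref{lem:rs} apply without Step 3, and give the first statement.

By Observation~\ref{obs:class}, only a non-simple agent can receive a non-simple set. We compute each menu by replacing $A_i$ with each singleton in turn and applying Lemma~\ref{lem:sieve}. The assignment $\nu$ is not needed. In a second pass over the agents, we fix for each agent the first option of $A_i$ that keeps the system feasible. Altogether this takes $O(n^3)$ feasibility tests. Repeating each test $O(n)$ times brings the total error probability below $2^{-n}$.

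The instances of Lemma~\ref{lem:hard} have $k\le2n=O(m)$, and the reduction from 3-SAT to \textsc{1-in-3-SAT} has linear size. This gives the lower bound.
\end{proof}

\section{Conclusion}
Strategy-proofness, Pareto optimality and stability can be achieved together in polynomial time well beyond strict utilities. Without cross ties, one mechanism achieves them for every pair of bounds on the tie lengths for which the problem is not NP-hard. For arbitrary valuations, randomization confines the exponential cost to the agents who are not simple.

Two questions remain open. First, our dichotomy excludes cross ties. With strict room values and cross ties, Proposition~\ref{prop:cross} shows that the lexicographic rule is hard to compute, but some other PO rule might be easy. Second, we do not know whether the bound $2^kn^{O(1)}$ can be reached deterministically.

\end{document}
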